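# ALMOST-EVERYWHERE RATES OF CONVERGENCE OF TWO-POINT METHODS FOR NONDIFFERENTIABLE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-local theorem of Argyros and George gives linear convergence of a frozen secant-type method for nondifferentiable systems in $\mathbb R^k$. Keeping its hypotheses, we study $F(x)=y$ for almost every right-hand side $y$ that they allow. For $k=1$, the method converges Q-superlinearly, with error at most $\exp(-\frac12 n\log n+O(n\log\log n))$. For $k\ge2$, we prove a bound that depends on how close the steps come to the coordinate hyperplanes, and we show that freezing can keep the convergence linear for an open set of right-hand sides. A two-point method with a shifted node and a sufficiently small shift parameter attains the one-dimensional rate in every dimension. The constant $\frac12$ cannot be improved by any method that makes a bounded number of simultaneous evaluations of $F$ and $F'$ per iteration.

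2020 *Mathematics Subject Classification*: 65H10, 65J15, 65Y20, 42B25.

*Key words and phrases*: divided difference, frozen secant-type method, semi-local convergence, nondifferentiable mapping, superlinear convergence, optimal rate.

## 1. Introduction

Let $D\subseteq\mathbb R^k$ be open and let $F:D\to\mathbb R^k$ be continuous. We want to approximate a solution $x_*$ of

$$F(x)=y. \tag{1.1}$$

A norm $\|\cdot\|$ on $\mathbb R^k$ is fixed, and $U(x,r)$ denotes the open ball in this norm.

Call a pair $(u,x)$ *admissible* if $u^{(i)}\ne x^{(i)}$ for all $i$. Its *staircase points* are

$$w_i=(u^{(1)},\dots,u^{(i)},x^{(i+1)},\dots,x^{(k)})^T,\qquad i=0,\dots,k.$$

The divided difference $[u,x;F]$ is the matrix whose $i$th column is $(F(w_i)-F(w_{i-1}))/(u^{(i)}-x^{(i)})$. It satisfies $[u,x;F](u-x)=F(u)-F(x)$.

Rates of convergence for methods of this kind have been obtained under three types of conditions:

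- *Smoothness conditions.* The secant method and discretized Newton methods are superlinear near a regular solution of a continuously differentiable system [10].
- *Semismoothness conditions.* Suitable secant methods remain superlinear for semismooth equations [11]. A recent semi-local theorem for a generalized Newton method obtains superlinear convergence from a modulus that vanishes at zero [13].
- *Generalized conditions.* The variation of the divided differences is bounded by a function $\varphi$ that may have $\varphi(0,0)>0$ [1, 4, 7]. No smoothness is required, and the resulting rate is linear.

The closest work is Theorem 2.2 of Argyros and George [1], which is of the third type. Its conditions on the divided differences do not involve $y$, so it solves (1.1) for a whole neighborhood $Y$ of $F(x_0)$. We ask for the rate at almost every $y\in Y$. The mapping $F$ is Lipschitz, so Rademacher's theorem makes it differentiable at almost every solution, but this alone gives no rate. Moreover, $F$ may be nowhere semismooth (Example 4.2).

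**Description of the methods.** Let $(x_{-1},x_0)$ be admissible, let $B_0=[x_{-1},x_0;F]$, and let $U=U(x_0,r)$ be the ball on which the hypotheses are imposed. We consider

$$x_{n+1}=x_n-B_n^{-1}(F(x_n)-y),\qquad n=0,1,\dots. \tag{1.2}$$

For $n\ge1$ put $h_n=\|x_n-x_{n-1}\|_\infty$. Step $n$ is either *frozen*, meaning $B_n=B_{n-1}$, or it uses $B_n=[u_n,x_n;F]$, where $(u_n,x_n)$ is admissible, $u_n\in U$ and $\|u_n-x_n\|_\infty\le h_n$. The staircase points of $(u_n,x_n)$ are denoted by $w_{n,i}$. The method of [1] is

$$u_n=x_{n-1},\quad\text{frozen if and only if }(x_{n-1},x_n)\text{ is not admissible}. \tag{1.3}$$

For a parameter $\tau\in(0,1]$ we also use

$$u_n=x_n+\tau h_n(1,\dots,1)^T,\quad\text{frozen if and only if some }w_{n,i}\notin U. \tag{1.4}$$

This is a two-point discretized Newton method of classical type [10]. It needs $k+1$ values of $F$ per step, whereas (1.3) needs $k$.

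The *shape factor* of step $n$ is

$$\tau_n=\min_i|u_n^{(i)}-x_n^{(i)}|/h_n\in(0,1],$$

and we set $\tau_n=0$ if the step is frozen. We write $e_n=\|x_n-x_*\|$ and $q_n=e_{n+1}/e_n$. The iteration stops if it reaches $x_*$, and all rate statements concern runs that do not stop.

Under the hypotheses of [1, Theorem 2.2], and for almost every $y\in Y$, we replace the linear estimate by

$$q_n\to0\quad\text{and}\quad \log\frac1{e_n}\ge\frac12\,n\log n-O(n\log\log n). \tag{1.5}$$

We prove this for method (1.3) when $k=1$, and for method (1.4) with small $\tau$ in every dimension. For method (1.3) with $k\ge2$, (1.5) can fail on an open set, and we prove a bound in terms of the shape factors instead. We also show that the rate in (1.5) is optimal, up to the constant in its last term. To our knowledge, no superlinear rate was previously known under these hypotheses.

Several ingredients are classical. Lemma 2.2 is a form of Dorronsoro's quantitative differentiation theorem [3] and of the oscillation characterization of Besov spaces [14]. Passing from a summable series to a rate of the form $n^{-n/2}$ by the arithmetic–geometric mean inequality is familiar from quasi-Newton methods for smooth problems [12]. Average-case zero finding for random functions was studied in [6, 9]. Lower bounds in which an algorithm gains one level per round appear in [8].

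Section 2 contains the semi-local analysis, Section 3 the proof of optimality, and Section 4 two examples.

## 2. Semi-local convergence analysis

We use the following *conditions* $(\mathcal A)$. The functions $\varphi_0,\varphi:[0,\infty)^2\to(0,\infty)$ are nondecreasing in each variable and need not be continuous.

$(\mathcal A_1)$ The matrix $A=[\tilde z,x_0;F]$ is invertible for some $\tilde z\in D$, and $\gamma=\|\tilde z-x_0\|$. Moreover, $U=U(x_0,r)\subseteq D$, the pair $(x_{-1},x_0)$ is admissible, and $\delta=\|x_{-1}-x_0\|<r$.

$(\mathcal A_2)$ The divided difference is defined at all admissible pairs in $U$. For such pairs,

$$\|A^{-1}([x,x';F]-A)\|\le\varphi_0(\|x-\tilde z\|,\|x'-x_0\|),$$

$$\|A^{-1}([x,x';F]-[u,u';F])\|\le\varphi(\|x-u\|,\|x'-u'\|).$$

$(\mathcal A_3)$ We have $a:=\varphi_0(\gamma+r,r)<1$. For some $\eta>0$, the numbers

$$g_0=\frac{\varphi(\eta+\delta,0)}{1-a},\qquad g=\frac{\varphi(2r,2r)}{1-a}$$

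satisfy $g_0+g<1$ and $\bigl(1+\frac{g_0}{1-g}\bigr)\eta\le r$.

These are the hypotheses of [1, Theorem 2.2], restricted to admissible pairs in $U$. We have made explicit the inequalities $\delta<r$ and $a<1$, which the proof in [1] uses. Since $\eta+\delta<2r$, we have $g_0\le g$, and therefore

$$g_0<\tfrac12. \tag{2.1}$$

The condition of [1] on the first step says that $y$ belongs to

$$Y=\{y:\|B_0^{-1}(F(x_0)-y)\|\le\eta\}.$$

Replacing $F$ and $y$ by $A^{-1}F$ and $A^{-1}y$ changes neither the iterates nor the null sets. We therefore take $A=I$ in the proofs of this section. The letter $C$ denotes constants that do not depend on the indices.

We first extend the conclusion of [1, Theorem 2.2] to all methods (1.2).

**LEMMA 2.1.** *Suppose that conditions $(\mathcal A)$ hold and $y\in Y$. Then every method (1.2) is well defined, remains in $U$, and converges to the unique solution $x_*\in U$ of (1.1). Moreover, $\|x_*-x_0\|\le(1+g_0)\eta<r$ and $e_{n+1}\le ge_n$ for $n\ge0$.*

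*Proof.* Let $B$ be a divided difference at an admissible pair in $U$. Then $\|B-I\|\le a$, so $\|B^{-1}\|\le1/(1-a)$. For $x,x'\in U$ we have

$$\|F(x)-F(x')-(x-x')\|\le a\|x-x'\|, \tag{2.2}$$

$$\|F(x)-F(x')-B(x-x')\|\le(1-a)g\|x-x'\|. \tag{2.3}$$

If $B=[u,x';F]$ and $\|x-u\|\le\eta+\delta$, we also have

$$\|F(x)-F(x')-B(x-x')\|\le(1-a)g_0\|x-x'\|. \tag{2.4}$$

For admissible $(x,x')$ these inequalities follow from $(\mathcal A_2)$. The general case follows by approximating $x$ within $U$, or within $U\cap U(u,\eta+\delta)$ for (2.4).

Now $\|x_1-x_0\|\le\eta$, and (2.4) gives $\|F(x_1)-y\|\le(1-a)g_0\eta$. By (2.3) and induction, for $n\ge1$,

$$\|F(x_n)-y\|\le(1-a)g_0g^{n-1}\eta,\qquad \|x_{n+1}-x_n\|\le g_0g^{n-1}\eta,\qquad x_{n+1}\in U.$$

Thus the sequence converges to some $x_*$. By (2.2),

$$(1-a)\|x_n-x_1\|\le\|F(x_n)-y\|+\|F(x_1)-y\|,$$

so $\|x_*-x_1\|\le g_0\eta$. Hence $x_*\in U$ and $F(x_*)=y$. Uniqueness follows from (2.2). Finally, (2.3) applied to

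$$B_n(x_{n+1}-x_*)=B_n(x_n-x_*)-(F(x_n)-F(x_*)) \tag{2.5}$$

gives $e_{n+1}\le ge_n$. ∎

By (2.2), $F$ is bi-Lipschitz on $U$. Thus "almost every $y$" and "almost every solution $x_*$" have the same meaning.

Next, we measure how far $F$ is from being affine at each scale. Extend $F|_U$ to a compactly supported Lipschitz mapping $f$ on $\mathbb R^k$. Let $\phi$ be an even, smooth, compactly supported function with integral one. For $j\ge0$ put $f_j=f*2^{jk}\phi(2^j\cdot)$. With $|\cdot|$ denoting Euclidean norms, define

$$\mu_j(w)=2^j|f(w)-f_j(w)|,\qquad \beta_j(z)=\sup_{|w-z|\le2^{-j}}\mu_j(w),$$

$$\alpha_j(z)=|f_{j+1}'(z)-f_j'(z)|+2^{-j}\sup_{|w-z|\le2^{-j}}|f_j''(w)|.$$

**LEMMA 2.2.** *We have $\sum_j(\|\alpha_j\|_{L^2}^2+\|\mu_j\|_{L^2}^2)<\infty$. If $2\le p<\infty$ and $p>k$, then also $\sum_j\|\beta_j\|_{L^p}^p<\infty$.*

*Proof.* Put $v_j=f_{j+1}-f_j$. For fixed $m$, consider the sequences

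$$2^{j(1-m)}\nabla^mv_j\quad(m\ge0),\qquad 2^{j(1-m)}\nabla^mf_j\quad(m\ge2).$$

Each is uniformly bounded, since $f$ is Lipschitz. The Fourier transform of its $j$th term is bounded in modulus by

$$C\min\{2^{-j}|\xi|,\,2^j/|\xi|\}\,|\xi|\,|\hat f(\xi)|.$$

For $m=0$ this uses $\hat\phi(\xi)=1+O(|\xi|^2)$. By Plancherel's theorem, the squared $L^2$ norms of the terms are summable. By boundedness, so are the $p$th powers of their $L^p$ norms for every $p\ge2$.

For smooth $v$, the Sobolev inequality on a ball gives

$$|v(w)|^p\le C\rho^{-k}\sum_{m=0}^k\int_{|t-w|\le\rho}|\rho^m\nabla^mv(t)|^p\,dt.$$

Taking $\rho=2^{-i}$ with $i\ge j$ and integrating, we obtain

$$\int\sup_{|w-z|\le2^{-j}}|v(w)|^p\,dz\le C2^{(i-j)k}\sum_{m=0}^k\|2^{-im}\nabla^mv\|_{L^p}^p. \tag{2.6}$$

The choice $p=2$, $i=j$, $v=2^{-j}f_j''$, together with the summability for $\nabla v_j$, proves the assertion on $\alpha_j$.

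Since $f-f_j=\sum_{i\ge j}v_i$, Minkowski's inequality and (2.6) give

$$\|\mu_j\|_{L^2}\le\sum_{i\ge j}2^{j-i}\|2^iv_i\|_{L^2},\qquad \|\beta_j\|_{L^p}\le C\sum_{i\ge j}2^{(j-i)(1-k/p)}c_i,$$

where $c_i^p=\sum_{m\le k}\|2^{i(1-m)}\nabla^mv_i\|_{L^p}^p$ is summable. Young's inequality for sequences completes the proof. ∎

We now attach a scale to each iterate. Write $z=x_*$. Lemma 2.1 gives

$$(1-g)e_{n-1}\le\|x_n-x_{n-1}\|\le2e_{n-1}.$$

Hence $h_n$ is comparable to $e_{n-1}$. There is a constant $C_1$ such that $x_{n-1}$ and all $w_{n,i}$ lie within Euclidean distance $C_1e_{n-1}$ of $z$. Define the integer $j_n$ by

$$2^{-j_n-1}<C_1e_n\le2^{-j_n}.$$

The sequence $j_n$ is nondecreasing. It takes each value at most $M$ times, where $M$ is an integer with $g^M\le\frac12$.

Since $e_n\le g^nr$, there is an $n_0$, independent of $y$ and of the method, with the following property. For $n\ge n_0$, we have $j_{n-1}\ge0$, and the closed Euclidean ball of radius $2^{-j_{n-1}}$ about $z$ lies in $U$. For these $n$ put

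$$\lambda_n=\mu_{j_n}(x_n)+\sum_{i=0}^k\mu_{j_{n-1}}(w_{n,i}),$$

with $\lambda_n=0$ at frozen steps. If $F$ is differentiable at $z$, let $\omega_z(t)$ be the supremum of

$$\|F(w)-F(z)-F'(z)(w-z)\|/\|w-z\|$$

over $w\in U$ with $0<\|w-z\|\le t$.

**LEMMA 2.3.** *Suppose that conditions $(\mathcal A)$ hold and $y\in Y$.*

(i) *If $F$ is differentiable at $z$, then for $n\ge n_0$,*

$$\tau_n\|B_n-F'(z)\|+\tau_nq_n\le C\omega_z(Ce_{n-1}),$$

*where $C$ does not depend on $z$.*

(ii) *Let $p\ge2$, and suppose that $\sum_j(\alpha_j(z)+\mu_j(z))^p$ and $\sum_n\lambda_n^p$ are finite. Then for some $C$ and all large $N$,*

$$\log\frac1{e_N}\ge\sum_{n=1}^{N-1}\log^+(\tau_nN^{1/p})-CN\log\log N, \tag{2.7}$$

*where $\log^+t=\log\max\{1,t\}$.*

*Proof.* (i) We may assume that step $n$ is not frozen. The denominators in $B_n$ are at least $\tau_nh_n$ in absolute value, and $h_n$ is comparable to $e_{n-1}$. Expanding $F$ about $z$ at the staircase points gives the bound on $B_n-F'(z)$. The bound on $q_n$ then follows from (2.5).

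(ii) If $w\in U$ and $|w-z|\le2^{-j}$, Taylor's formula for $f_j$ gives

$$|F(w)-F(z)-f_j'(z)(w-z)|\le2^{-j}(\mu_j(w)+\mu_j(z)+\alpha_j(z)). \tag{2.8}$$

At a step $n\ge n_0$ that is not frozen, apply (2.8) to the staircase points with $j=j_{n-1}$. This gives

$$\tau_n|B_n-f'_{j_{n-1}}(z)|\le C(\alpha_{j_{n-1}}(z)+\mu_{j_{n-1}}(z)+\lambda_n).$$

Next apply (2.8) to $x_n$ with $j=j_n$. Bound the difference between $f'_{j_{n-1}}(z)$ and $f'_{j_n}(z)$ by the sum of the intermediate $\alpha_j(z)$. Then (2.5) yields

$$\tau_nq_n\le C\Bigl(\lambda_n+\sum_{j=j_{n-1}}^{j_n}(\alpha_j(z)+\mu_j(z))\Bigr).$$

This holds trivially at frozen steps.

Put $l_n=j_n-j_{n-1}+1$. Each $j$ occurs in at most $M+1$ of the sums above. By Hölder's inequality, there are numbers $\sigma_n\ge0$ such that

$$\tau_nq_n\le l_n\sigma_n,\qquad \sum_n\sigma_n^p<\infty.$$

If $e_N\le N^{-N}$, then (2.7) holds because $\tau_n\le1$. Otherwise $\sum_{n_0\le n<N}l_n\le CN\log N$. Let $S$ be the set of $n\in[n_0,N)$ with $\tau_nN^{1/p}>1$, and let $m=|S|$. If $m\ge1$, the arithmetic–geometric mean inequality, applied to $l_n$ and to $\sigma_n^p$, gives

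$$\prod_{n\in S}\tau_nq_n\le\Bigl(\frac{CN\log N}{m}\Bigr)^m\Bigl(\frac Cm\Bigr)^{m/p}\le N^{-m/p}(C'\log N)^N.$$

Here we used $(N/m)^{2m}\le3^N$. The final bound also holds for $m=0$.

All $q_n$ are less than one, so $e_N\le e_0\prod_{n\in S}q_n$. Taking logarithms proves (2.7), since the terms with $n<n_0$ contribute only $O(\log N)$. ∎

Our first main result applies to all methods (1.2), and in particular to the method of [1].

**THEOREM 2.4.** *Suppose that conditions $(\mathcal A)$ hold. There is a null set $E$, depending only on $F|_U$, with the following property. For $y\in Y\setminus E$, every infinite run of (1.2) satisfies $\tau_nq_n\to0$, and it satisfies (2.7) for every $p\ge2$ with $p>k$.*

*In particular, if $k=1$, then method (1.3) satisfies (1.5) for every $y\in Y\setminus E$.*

*Proof.* By Rademacher's theorem [5] and Lemma 2.2, almost every $z\in U$ is a point of differentiability of $F$ at which $\sum_j\alpha_j(z)^2<\infty$ and $\sum_j\beta_j(z)^p<\infty$ for all the stated $p$. It suffices to consider rational $p$ here, since the spaces $\ell^p$ are nested. Let $E$ be the image under $F$ of the remaining points of $U$.

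For $y\in Y\setminus E$, Lemma 2.3(i) gives $\tau_nq_n\to0$. Furthermore,

$$\mu_j(z)\le\beta_j(z),\qquad \lambda_n\le\beta_{j_n}(z)+(k+1)\beta_{j_{n-1}}(z).$$

Since $j_n$ takes each value at most $M$ times, Lemma 2.3(ii) applies.

If $k=1$, an infinite run of (1.3) has $\tau_n=1$ for all $n\ge1$, and we may take $p=2$. ∎

The restriction $p>k$ comes from the supremum in $\beta_j$, which allows every node to fall where $F$ is least regular. For method (1.4) we can remove it, by showing that the nodes depend on the solution in a bi-Lipschitz way. This is where (2.1) is used.

Let $\mathbf 1_i$ be the vector whose first $i$ coordinates are one and whose other coordinates are zero. Put

$$c=\max_i\|\mathbf 1_i\|\cdot\max_{\|v\|=1}\|v\|_\infty.$$

For the maximum norm, $c=1$.

**THEOREM 2.5.** *Suppose that conditions $(\mathcal A)$ hold, and let $\tau\in(0,1]$ satisfy*

$$2g_0(1+c\tau)<1. \tag{2.9}$$

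*By (2.1), this is true for all sufficiently small $\tau$. Then, in every dimension $k$ and for almost every $y\in Y$, method (1.4) either stops at the solution or satisfies (1.5).*

*Proof.* We regard the iterates as Borel functions of the solution $z$. Let $Z$ be the set of solutions at which $F$ is differentiable and the run is infinite. No step $n\ge n_0$ is frozen, so $\tau_n=\tau$ for these steps. Lemma 2.3(i) gives $q_n\to0$ on $Z$. By Lemmas 2.2 and 2.3(ii), it remains to prove that

$$\sum_n\lambda_n^2<\infty\quad\text{for almost every }z\in Z. \tag{2.10}$$

STEP 1: *Comparison of two runs.* By Egorov's theorem, $Z$ is, up to a null set, a countable union of Borel sets on each of which $\omega_z(t)\to0$ uniformly as $t\to0$. Let $K$ be one of them. By Lemma 2.3(i), $B_n\to F'(z)$ and $q_n\to0$ uniformly on $K$.

Condition (2.9) is equivalent to $(1+2c\tau)g_0/(1-g_0)<1$. We can therefore fix $\epsilon>0$ and $\kappa<1$ such that $g_0+2\epsilon<1$ and

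$$(1+2c\tau)\,\frac{g_0+\epsilon}{1-g_0-2\epsilon}<\kappa. \tag{2.11}$$

Let $z,z'\in K$ be distinct, and use primes for the run belonging to $z'$. Put

$$\Delta=\|z-z'\|,\qquad d_n=\|(x_n-z)-(x_n'-z')\|/\Delta.$$

For $n\ge n_0$ we have $w_{n,i}=x_n+\tau h_n\mathbf 1_i$ and

$$|h_n-h_n'|\le\|(x_n-x_{n-1})-(x_n'-x_{n-1}')\|_\infty.$$

It follows that

$$\|(w_{n,i}-z)-(w_{n,i}'-z')\|\le\bigl(d_n+c\tau(d_n+d_{n-1})\bigr)\Delta. \tag{2.12}$$

Subtracting the equations (1.2) for the two runs gives

$$\begin{aligned}B_n\bigl((x_{n+1}-z)-(x_{n+1}'-z')\bigr)={}&\bigl[F(x_n')-F(x_n)-B_n(x_n'-x_n)\bigr]\\&-\bigl[F(z')-F(z)-B_n(z'-z)\bigr]\\&+(B_n'-B_n)(x_{n+1}'-x_n').\end{aligned}$$

We estimate the three terms on the right.

If $\Delta$ is small and $n$ is large, then $\|x_n'-u_n\|\le\eta+\delta$. By (2.4), the first term has norm at most $(1-a)g_0(1+d_n)\Delta$.

The second term has norm at most $(\omega_z(\Delta)+\|B_n-F'(z)\|)\Delta$.

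For the third term, use the elementary inequality

$$\Bigl|\frac vh-\frac{v'}{h'}\Bigr|\le\frac{|v-v'|+|v/h|\,|h-h'|}{h'}\qquad(h,h'>0)$$

in each column. Since $F$ is Lipschitz on $U$, (2.12) gives

$$\|B_n'-B_n\|\le C(1+d_n+d_{n-1})\Delta/h_n'.$$

Also, $\|x_{n+1}'-x_n'\|/h_n'\le Cq_{n-1}'$, which tends to zero uniformly.

We may therefore split $K$ into finitely many Borel sets of small diameter and choose $n_1>n_0$ so that, within each of these sets,

$$d_{n+1}\le g_0(1+d_n)+\epsilon(1+d_n+d_{n-1})\qquad(n\ge n_1). \tag{2.13}$$

STEP 2: *The nodes are bi-Lipschitz functions of $z$.* Split these sets further into countably many Borel sets. On each new set, fix which of the steps $n<n_1$ are frozen, and require a common positive lower bound for $h_1,\dots,h_{n_1-1}$.

On such a set, $x_1,\dots,x_{n_1}$ are Lipschitz functions of $z$. This follows by induction, because $y=F(z)$, the mapping $F$ is Lipschitz on $U$, the denominators are bounded below, and the matrices $B_n^{-1}$ are bounded.

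From now on, $K$ denotes one of these sets. The suprema of $d_{n_1-1}$ and $d_{n_1}$ over pairs in $K$ are finite. By (2.13),

$$\limsup_{n\to\infty}\ \sup_{z\ne z'\in K}d_n\le\frac{g_0+\epsilon}{1-g_0-2\epsilon}.$$

By (2.11) and (2.12), there is an $n_2\ge n_1$ such that

$$\|(w_{n,i}-z)-(w_{n,i}'-z')\|\le\kappa\|z-z'\| \tag{2.14}$$

for $n\ge n_2$, $0\le i\le k$ and $z,z'\in K$. Thus each map $z\mapsto w_{n,i}(z)$ is bi-Lipschitz on $K$, with constants independent of $n$. This includes the map $z\mapsto x_n(z)=w_{n,0}(z)$.

STEP 3: *Summation.* Fix $i$ and $j$. For $n>n_2$ put

$$K_{n,j}=\{z\in K:j_{n-1}(z)=j\}.$$

We claim that the sets $w_{n,i}(K_{n,j})$, $n>n_2$, have bounded overlap, uniformly in $j$.

Suppose that $w_{n,i}(z)=w_{m,i}(z')$, where $z\in K_{n,j}$, $z'\in K_{m,j}$ and $m>n$. Both $z$ and $z'$ lie within Euclidean distance $2^{-j}$ of this common point. By (2.14),

$$e_{n-1}(z')\le e_{n-1}(z)+\kappa\|z-z'\|\le C2^{-j}.$$

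Consequently,

$$2^{-j-1}/C_1<e_{m-1}(z')\le Cg^{m-n}2^{-j}.$$

This bounds $m-n$ and proves the claim.

The inverses of the maps $w_{n,i}$ are uniformly Lipschitz, so a change of variables gives

$$\sum_{n>n_2}\int_{K_{n,j}}\mu_j(w_{n,i}(z))^2\,dz\le C\|\mu_j\|_{L^2}^2.$$

Summing over $j$ and using Lemma 2.2, we obtain

$$\int_K\sum_{n>n_2}\mu_{j_{n-1}}(w_{n,i})^2\,dz<\infty.$$

The same argument, with $x_n$ and $j_n$ in place of $w_{n,i}$ and $j_{n-1}$, gives $\int_K\sum_{n>n_2}\mu_{j_n}(x_n)^2\,dz<\infty$. Hence (2.10) holds almost everywhere on each of the countably many sets $K$. ∎

**REMARK 2.6.** (a) The linear estimate guarantees accuracy $\varepsilon$ after about $\log(1/\varepsilon)/\log(1/g)$ iterations. Under (1.5), it suffices to take

$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$

iterations. The leading constant does not depend on $\varphi_0$, $\varphi$ or $k$. The lower-order terms may depend on the problem and on $y$.

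(b) Consider method (1.3) with $k\ge2$ and $y\in Y\setminus E$. Suppose that the shape factors, which can be computed during the run, are bounded away from zero on a set of indices of lower density $\theta$. Then Theorem 2.4 gives

$$\liminf_{n\to\infty}\frac{\log(1/e_n)}{n\log n}\ge\frac\theta k.$$

Some condition on the shape factors is needed, as Example 4.1 shows. We do not know whether $1/k$ can be replaced by $1/2$ here when $k\ge3$.

(c) A small change in (1.3) ensures $\theta=1$. Keep $u_n^{(i)}=x_{n-1}^{(i)}$ when $|x_{n-1}^{(i)}-x_n^{(i)}|\ge\tau h_n$, put $u_n^{(i)}=x_n^{(i)}+\tau h_n$ otherwise, and freeze only if $u_n\notin U$. For any $\tau\in(0,1]$, Theorem 2.4 then also gives $q_n\to0$ for $y\in Y\setminus E$.

(d) The explicit rates make no assertion about one prescribed right-hand side. For such a right-hand side, Lemma 2.1 gives linear convergence. Lemma 2.3(i) gives Q-superlinear convergence if $F$ is differentiable at the solution and $\liminf\tau_n>0$.

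## 3. Optimality analysis

By a *method with $m$ nodes* we mean a sequence of Borel rules of the following kind. At each index $n=0,1,\dots$, the rule selects $m$ points of $\mathbb R^k$, one of which is the approximation $x_n$. The selection may depend on $y$, on the values of $F$ at all previously selected points, and on the values of $F'$ at those points where it exists.

For a fixed starting pair, (1.3) and (1.4) are methods with $k+1$ nodes. Newton's method and quasi-Newton methods are also included.

**THEOREM 3.1.** *Let $k,m\ge1$ and $0<\varepsilon<1/2$, and fix a method with $m$ nodes. There is a mapping $F:\mathbb R^k\to\mathbb R^k$, all of whose divided differences are diagonal with diagonal entries in $[1-\varepsilon,1+\varepsilon]$, such that for almost every $y\in\mathbb R^k$,*

$$\log\frac1{e_n}\le\frac12\,n\log n+O(n\log\log n). \tag{3.1}$$

*Proof.* We construct a random increasing function $\psi$ and take

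$$F(x)=(\psi^{-1}(x^{(1)}),x^{(2)},\dots,x^{(k)})^T.$$

STEP 1: *Construction.* For $j\ge1$ put

$$L_j=\log(j+2),\qquad s_j=\frac1{2\sqrt j\,L_j},\qquad \nu_j=2\lceil\sqrt j\,L_j^8\rceil.$$

Let $\rho_1=1$ and $\rho_{j+1}=\rho_j/\nu_j$. The *cells of level $j$* are the intervals $[l\rho_j,(l+1)\rho_j]$, $l\in\mathbb Z$. Each half of such a cell is a union of cells of level $j+1$. Attach to every cell $I$ an independent random variable $\xi_I$, uniform on $[-1,1]$.

Start with $\psi_0(t)=t$. Suppose that $\psi_{j-1}$ is affine on each cell of level $j$, with slope $1+\frac\varepsilon2M_{j-1}$, where $|M_{j-1}|<1$. On a cell $I$ of level $j$, define

$$\psi_j(t)=\psi_{j-1}(t)+\frac\varepsilon2\,s_j(1-|M_{j-1}|)\,\xi_I\operatorname{dist}(t,\partial I).$$

On the two halves of $I$ we then have $M_j=M_{j-1}\pm s_j(1-|M_{j-1}|)\xi_I$, so $|M_j|<1$.

The limit $\psi=\lim\psi_j$ satisfies $|\psi-\psi_j|\le\rho_{j+1}$, and its difference quotients lie in $[1-\varepsilon/2,1+\varepsilon/2]$. Thus the divided differences of $F$ have the required form.

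Fix $y^{(2)},\dots,y^{(k)}$. Let $t=y^{(1)}$ be uniformly distributed on a cell of level one, independently of the $\xi_I$. The solution has $x_*^{(1)}=\psi(t)$. Let $I_j$ be the cell of level $j$ containing $t$, and put

$$\theta_j=\operatorname{dist}(t,\partial I_j)/\rho_j.$$

Each $\theta_j$ is uniform on $[0,\frac12]$. By the Borel–Cantelli lemma, almost surely $\theta_j\ge j^{-2}$ for all large $j$.

From now on $M_j$ is evaluated at $t$. Given $t$, each of the sequences $1+M_j$ and $1-M_j$ has the form $\prod_{i\le j}(1+\zeta_i)$, where the $\zeta_i$ are martingale differences with $|\zeta_i|\le s_i\le\frac12$. Since $\sum s_i^2<\infty$, both $\sum\zeta_i$ and $\sum\zeta_i^2$ converge almost surely. The products therefore have positive limits, and

$$\inf_j(1-|M_j|)>0\quad\text{almost surely}. \tag{3.2}$$

STEP 2: *The method rarely gains two levels at once.* Let $T_j$ be the first index at which a selected point has its first coordinate in $\psi(I_j)$, with $T_j=\infty$ if there is none. Then $T_j\le T_{j+1}$. Consider the event

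$$H_j=\{T_j=T_{j+1}<\infty\}\cap\{1-|M_{j-1}|\ge1/L_j\}.$$

Condition on $t$ and on all the variables $\xi_I$ except $\xi=\xi_{I_j}$. Changing $\xi$ changes $\psi$ only in the interior of $I_j$. Hence neither the interval $\psi(I_j)$ nor the function $\psi^{-1}$ outside it depends on $\xi$. It follows that $T_j$ and the $m$ points selected at index $T_j$ do not depend on $\xi$. Neither does $M_{j-1}$.

On $H_j$, one of these points has its first coordinate in $\psi(I_{j+1})$. That coordinate is within $2\rho_{j+1}$ of $\psi(t)$, and hence within $3\rho_{j+1}$ of $\psi_j(t)$.

If $1-|M_{j-1}|\ge1/L_j$, then $\psi_j(t)$ is conditionally uniform on an interval of length at least $\varepsilon s_j\theta_j\rho_j/L_j$. Since $s_j\nu_j\ge L_j^7$, the conditional probability of $H_j$ is at most

$$\min\Bigl\{1,\frac{6m}{\varepsilon L_j^6\theta_j}\Bigr\}\le\Bigl(\frac{6m}{\varepsilon\theta_j}\Bigr)^{1/2}L_j^{-3}.$$

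Averaging gives $\mathbb P(H_j)\le CL_j^{-3}$.

STEP 3: *Conclusion.* The series $\sum_j(L_j/j)1_{H_j}$ has finite expectation. By Kronecker's lemma, almost surely

$$\sum_{j<J}1_{H_j}=o(J/\log J).$$

Together with (3.2), this gives $T_J\ge J-o(J/\log J)$ almost surely.

For large $n$, take $J=\lceil n+n/\log n\rceil$. Then $T_J>n$, so $x_n^{(1)}\notin\psi(I_J)$. Therefore

$$|x_n^{(1)}-x_*^{(1)}|\ge\tfrac12\theta_J\rho_J\ge\frac{\rho_J}{2J^2}.$$

Finally,

$$\log\frac1{\rho_J}=\sum_{j<J}\log\nu_j=\frac12\,n\log n+O(n\log\log n).$$

Thus (3.1) holds almost surely. By Fubini's theorem, almost every choice of the $\xi_I$ gives a mapping for which (3.1) holds for almost every $y$. ∎

**REMARK 3.2.** Fix the norm, the points $\tilde z,x_{-1},x_0$, and numbers $\eta,r$ with $\eta<r$ and $\delta<r$. For small $\varepsilon$, the mapping of Theorem 3.1 satisfies conditions $(\mathcal A)$ with constant functions $\varphi_0,\varphi$ of size $O(\varepsilon)$. It also satisfies (2.9) for any given $\tau$.

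Hence, for method (1.3) with $k=1$, and for method (1.4) with any $k$, there is a mapping satisfying $(\mathcal A)$ for which

$$\log\frac1{e_n}=\frac12\,n\log n+O(n\log\log n)\quad\text{for almost every }y\in Y.$$

The optimality is per iteration. For $k=1$, the secant method uses one new value of $F$ per iteration, so it is also optimal per evaluation. We make no such claim for $k\ge2$.

## 4. Numerical examples

Both examples use the maximum norm. The first shows that the shape factors cannot be removed from Theorem 2.4 for method (1.3). The second satisfies neither the smoothness nor the semismoothness conditions of Section 1 at any point.

**EXAMPLE 4.1.** Let $k=2$ and

$$F(t,s)=(t+\max\{t,0\}^2,\ s)^T,\qquad x_0=0,\qquad \tilde z=x_{-1}=(-0.01,-0.01)^T.$$

Then $A=B_0=I$. On $U(0,0.1)$ the divided differences are $\operatorname{diag}(b,1)$ with $1\le b\le1.2$. Conditions $(\mathcal A)$ hold with

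$$\varphi_0=\varphi\equiv0.2,\qquad g_0=g=0.25,\qquad \eta=0.075,\qquad r=0.1.$$

Take any $y\in(0,0.075)^2$, and define $t_*>0$ by $t_*+t_*^2=y^{(1)}$. Method (1.3) gives $x_1=y$ and $B_1=\operatorname{diag}(1+y^{(1)},1)$. The second coordinate is now exact, so every later step is frozen.

Write $t_n=x_n^{(1)}$. For $n\ge1$ we have $|t_n-t_*|\le t_*^2$, and

$$t_{n+1}-t_*=\frac{t_*^2-t_n}{1+y^{(1)}}\,(t_n-t_*).$$

The factor never vanishes, since $t_n\ge t_*-t_*^2>t_*^2$. Therefore

$$q_n\to\frac{t_*-t_*^2}{1+t_*+t_*^2}>0.$$

For $y^{(1)}=0.0525$, this limit is $19/421\approx0.045$. Thus the method of [1] converges only linearly on an open set of right-hand sides.

For the same data, (2.9) holds whenever $\tau<1$. Method (1.4) then stops at the solution or satisfies (1.5) for almost every $y\in Y$.

**EXAMPLE 4.2.** Let $S\subset\mathbb R$ be a measurable set such that both $S$ and its complement have positive measure in every interval. Put $\chi(t)=\int_0^t1_S$. For any $k\ge1$, with indices taken modulo $k$, define

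$$F_i(x)=x^{(i)}+\tfrac17\chi(x^{(i+1)}),\qquad i=1,\dots,k.$$

The derivative of $\chi$ takes both values $0$ and $1$ in every interval. Hence Clarke's generalized Jacobian [2] of $F$ contains both $I$ and $I+P/7$ at every point, where $P$ is the cyclic shift. In particular, $F$ is nowhere strictly differentiable and nowhere semismooth.

Every divided difference has the form $I+P\Lambda/7$, where $\Lambda$ is diagonal with entries in $[0,1]$. For any admissible pairs $(\tilde z,x_0)$ and $(x_{-1},x_0)$, and any $\eta\ge\delta$, conditions $(\mathcal A)$ hold with

$$\varphi_0=\varphi\equiv\tfrac16,\qquad g_0=g=\tfrac15,\qquad r=\tfrac54\eta.$$

The theorem of [1] gives an error bound of order $5^{-n}$.

Condition (2.9) holds for every $\tau\in(0,1]$. By Theorem 2.5, method (1.4) satisfies

$$e_n\le n^{-n/2}(\log n)^{Cn}$$

for almost every $y\in Y$ and all large $n$, with $C$ depending on $y$. For $k=1$, Theorem 2.4 gives the same bound for the unmodified method of [1].
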